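# Box-Dyadic Cut, Cycle and $T$-Join Systems beyond Series-Parallel Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornaz, Grappe and Lacroix proved that the standard systems for the cut cone, the cut polytope, the multicut polytope, the cycle cone, the $T$-join polytope and the $T$-join dominant are box-TDI exactly for series-parallel graphs. We determine when these systems have dyadic optimal dual solutions under all box constraints, and which power of two is needed. For the first three systems, this happens if and only if the graph has no $K_5\setminus e$ and no $K_{3,3}$ minor. For the last three, with $T$ arbitrary, it happens if and only if the graph has no prism minor. In these classes the least common denominator is $2^\rho$, where $\rho$ is the largest number of 3-connected components on a path of Tutte's decomposition. This settles $1/k$-integrality for every $k$ not divisible by 6, their theorem being the case $k=1$. The result extends to binary matroids, and gives a min-max relation for fractional trader multiflows in the first class.

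*Keywords:* box-TDI system, dyadic solution, excluded minor, binary matroid, multiflow

## 1. Introduction

All data in this paper are rational. Consider a system $Ax\ge b$, whose rows include its sign constraints, and the duality equation

$$\min\{c^\top x: Ax\ge b,\ \ell\le x\le u\}=\max\{b^\top y+\ell^\top z^1-u^\top z^2: A^\top y+z^1-z^2=c,\ y,z^1,z^2\ge \mathbf 0\}.$$

Bounds may be infinite, in which case they have no multiplier. Let $\Lambda$ be an additive group with $\mathbb Z\subseteq\Lambda\subseteq\mathbb Q$. We call the system *$\Lambda$-box-TDI* if the maximum is attained by a vector with entries in $\Lambda$, for all integer $c$ and all $\ell\le u$ for which it is finite.

The case $\Lambda=\mathbb Z$ is box-total dual integrality [8, 13, 24], recently surveyed in [18]. The other cases of interest are $\Lambda=\frac1k\mathbb Z$ and the dyadic rationals $\Lambda=\mathbb Z[\frac12]$. Without box constraints, dyadic dual solutions were studied by Abdi, Cornuéjols, Guenin and Tunçel [1], and further generalizations by Guenin and Tunçel [17].

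Strengthening results of Schrijver [24, Corollary 29.9c] and Cornaz [9], Cornaz, Grappe and Lacroix [10] showed that each of six classical systems is box-TDI if and only if the graph is series-parallel. Later work found the same boundary for the cone of conservative functions [7], the flow cone [5] and the $k$-edge-connected spanning subgraph polyhedra [6]. Earlier, Laurent and Poljak [19] had characterized series-parallel graphs by the $\frac13$-integrality of the metric polytope intersected with $\frac13$-integral boxes, and Gerards and Laurent [16] had obtained a related theorem for binary clutters.

These results tell when box constraints create no new denominators. They leave open which denominators appear otherwise. Without box constraints the answer can be simple: by a theorem of Lovász [21], the system for the $T$-join dominant has half-integral optimal dual solutions in every graph. We will see that box constraints can force any power of two, and also thirds.

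On the multiflow side, the theorem of [10] gives an integral min-max relation for the trader multiflow problem when the union of the supply and demand graphs is series-parallel. When this union is only planar, integral and half-integral maximum multiflows are known to approximate the fractional optimum within constant factors [15].

*Contribution.* For every $\Lambda$ that does not contain $\frac16$, we characterize the graphs for which the six systems are $\Lambda$-box-TDI (Theorem 1). There are two conditions: an excluded-minor condition, and $2^{-\rho}\in\Lambda$, where $\rho$ is a depth parameter that vanishes exactly on series-parallel graphs. In particular, we obtain all the graphs for which the dual solutions can be taken half-integral, and all those for which they can be taken dyadic. The proof does not use the theorem of [10], which is the case $\Lambda=\mathbb Z$. It works for binary matroids and also determines the corresponding primal denominators for the underlying cone and for the flow cone (Theorem 2). For groups containing $\frac16$, we obtain a sufficient condition and a necessary one, but no characterization.

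*Outline.* Section 2 states and proves the main theorems, using two technical lemmas proved in the Appendices. Section 3 treats trader multiflows. We end this section with definitions and the structural results that we use.

*Definitions.* Matroid terminology follows [23]. We write $\chi^X$ for the characteristic vector of $X$, and $x(X)=\sum_{e\in X}x_e$. The *prism* consists of two disjoint triangles joined by a perfect matching. It is the planar dual of $K_5\setminus e$. A binary matroid is *admissible* if it has no minor isomorphic to $F_7$, $M(K_5\setminus e)$ or $M(K_{3,3})$. A polyhedron is *$\Lambda$-box-integer* if the vertices of its intersection with any bounded integer box have their entries in $\Lambda$.

Each connected component of a matroid $M$ has a canonical decomposition tree [11], [23, Section 8.3]. Its nodes, called *pieces*, are circuits, cocircuits or 3-connected matroids. Adjacent pieces share one new element, their *marker*, and the component is the 2-sum of the pieces along the markers. The 2-sum of the pieces of any subtree is isomorphic to a minor of $M$.

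A piece is *rigid* if it is neither a circuit nor a cocircuit. The *depth* $\rho(M)$ is the largest number of rigid pieces on a path of one of the trees. For a graph $G$, let $\rho(G)=\rho(M(G))=\rho(M^*(G))$. The rigid pieces then correspond to the 3-connected components in Tutte's decomposition of the blocks of $G$, and $\rho(G)=0$ if and only if $G$ is series-parallel.

We use three published results.

- **(R1)** A 3-connected binary matroid with no $F_7$ minor is regular or isomorphic to $F_7^*$ (Seymour [25]). A regular matroid with no $M(K_5)$ and no $M(K_{3,3})$ minor is cographic (Tutte [27]).
- **(R2)** In a 3-connected binary matroid with at least four elements, any two elements belong to a common $M(K_4)$ minor (Oxley [22]).
- **(R3)** If a binary matroid has no $F_7$, $R_{10}$ or $M(K_5)$ minor, then the system (Parity$_\emptyset$) below describes the convex hull of the vectors $\chi^J$ such that $J$ meets every circuit in an even number of elements (Barahona and Grötschel [3], building on Seymour [26]).

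Since $R_{10}$ has an $M(K_{3,3})$ minor, (R3) applies to admissible matroids.

## 2. Box-dyadic systems of graphs and binary matroids

We first write the systems in a form that covers cuts and cycles at once. We then state and prove the characterization.

### 2.1. The systems...

Let $M$ be a binary matroid on $E$, and let $\Sigma,R\subseteq E$. In the following systems, $C$ ranges over the circuits of $M$.

$$(\text{Cone})\quad\begin{cases}x(C\setminus e)-x_e\ge0&\text{for all }C\text{ and }e\in C,\\ x\ge\mathbf 0.\end{cases}$$

$$(\text{Parity}_\Sigma)\quad\begin{cases}x(C\setminus F)-x(F)\ge1-|F|&\text{for all }C\text{ and }F\subseteq C\text{ with }|F|+|C\cap\Sigma|\text{ odd},\\ \mathbf 0\le x\le\mathbf 1.\end{cases}$$

$$(\text{Cover}_\Sigma)\quad\begin{cases}x(C)\ge1&\text{for all }C\text{ with }|C\cap\Sigma|\text{ odd},\\ x\ge\mathbf 0.\end{cases}$$

$$(\text{Length}_R)\quad\begin{cases}x(C\setminus r)-x_r\ge0&\text{for all }C\text{ and }r\text{ with }C\cap R=\{r\},\\ x_e\ge0&\text{for all }e\in E\setminus R.\end{cases}$$

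The system (Multicut) consists of (Cone) and $x\le\mathbf 1$.

For $M=M(G)$, the systems (Cone), (Parity$_\emptyset$) and (Multicut) are those called (Cut cone), (Cut) and (Multicut) in [10]. We keep these names for all graphs, whether or not the systems describe the corresponding polyhedra.

For $M=M^*(G)$ and $\Sigma$ a $T$-join, the systems (Cone), (Parity$_\Sigma$) and (Cover$_\Sigma$) are (Cycle cone), ($T$-join) and ($T$-join dominant), except that [10] writes the inequalities for all cuts rather than for bonds only. Each extra inequality is the sum of an inequality for a bond and of bound constraints of the system. Its multiplier can be transferred to these, so the difference does not affect $\Lambda$-box-TDIness.

Following [5], we call $a_{C,e}=\chi^{C\setminus e}-\chi^e$ a *flow*, and $e$ its *head*. Let $\mathcal K(M)$ be the cone described by (Cone). The *flow cone* $\mathcal F(M)$ is generated by the flows and the unit vectors, so $\mathcal F(M)=\{w:w^\top x\ge0\text{ for all }x\in\mathcal K(M)\}$.

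### 2.2. ... and their denominators

**Theorem 1.** *Let $G$ be a graph and let $\Lambda$ be a group with $\mathbb Z\subseteq\Lambda\subseteq\mathbb Q$ and $\frac16\notin\Lambda$.*

*(a) Each of the systems (Cut cone), (Cut) and (Multicut) is $\Lambda$-box-TDI if and only if $G$ has no $K_5\setminus e$ and no $K_{3,3}$ minor and $2^{-\rho(G)}\in\Lambda$.*

*(b) The system (Cycle cone) is $\Lambda$-box-TDI if and only if $G$ has no prism minor and $2^{-\rho(G)}\in\Lambda$. The same condition is necessary and sufficient for ($T$-join) to be $\Lambda$-box-TDI for all $T$ of even cardinality, and likewise for ($T$-join dominant).*

For $\Lambda=\frac1k\mathbb Z$ with $k$ odd, only series-parallel graphs qualify. For $\Lambda=\frac12\mathbb Z$, the condition on $\rho$ says that each block has at most one 3-connected component. For the dyadic rationals, this condition is void.

The two classes are explicit. By a theorem of Dirac [12], the 3-connected components allowed in (b) are the wheels, $K_5$, $K_5\setminus e$, and the graphs $K_{3,n}$, $n\ge3$, with any edges added inside the class of size three. By planar duality, those allowed in (a) are the wheels and the prism.

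Theorem 1 is a special case of the following result.

**Theorem 2.** *Let $M$ be a binary matroid on $E$ and let $\Lambda$ be a group with $\mathbb Z\subseteq\Lambda\subseteq\mathbb Q$ and $\frac16\notin\Lambda$. The following statements are equivalent.*

*(i) $M$ is admissible and $2^{-\rho(M)}\in\Lambda$.*

*(ii) (Cone) is $\Lambda$-box-TDI.*

*(iii) (Multicut) is $\Lambda$-box-TDI.*

*(iv) (Parity$_\Sigma$) is $\Lambda$-box-TDI for some, or equivalently for all, $\Sigma\subseteq E$.*

*(v) (Length$_R$) is $\Lambda$-box-TDI for all $R\subseteq E$.*

*(vi) (Cover$_\Sigma$) is $\Lambda$-box-TDI for all $\Sigma\subseteq E$.*

*(vii) $\mathcal K(M)$ is $\Lambda$-box-integer.*

*(viii) $\mathcal F(M)$ is $\Lambda$-box-integer.*

To deduce Theorem 1, note that $M(G)$ is admissible if and only if $G$ has no $K_5\setminus e$ and no $K_{3,3}$ minor. As $F_7$ and $M(K_{3,3})$ are not cographic, $M^*(G)$ is admissible if and only if $G$ has no prism minor. Finally, every edge set $\Sigma$ is a $T$-join for some $T$. If $G$ has no $T$-join, then both $T$-join systems are infeasible and impose no condition.

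The proof of Theorem 2 rests on three lemmas. The first is a form of the usual splitting-off argument for multiflows, which also appears in [10]. A *$\frac1k$-representation* of $w$ expresses $w$ as a nonnegative combination of flows and unit vectors with coefficients in $\frac1k\mathbb Z$. Every rational vector of $\mathcal F(M)$ has one for some $k$. A representation is *conformal* if every vector $a$ used in it satisfies $a_ew_e>0$ whenever $a_e\neq0$.

**Lemma 3.** *A vector with a $\frac1k$-representation has a conformal $\frac1k$-representation.*

*Proof.* Let $w$ be the vector. Choose $y\ge\mathbf 0$ with entries in $\frac1k\mathbb Z$ and with minimum sum, subject to $v:=\sum y_{C,e}\,a_{C,e}\le w$.

Suppose that $a_{C,e}$ and $a_{C',e'}$ are both used, with $e\in C'\setminus e'$. If $e'\in C$, their sum is nonnegative. Otherwise, strong circuit elimination gives a circuit $C''$ with $e'\in C''\subseteq(C\cup C')\setminus e$, and their sum is at least $a_{C'',e'}$. In both cases the sum of $y$ can be decreased by $\frac1k$, a contradiction.

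Hence, in each coordinate, the nonzero entries of the used flows have the same sign. If this sign is positive at $f$, then $w_f\ge v_f>0$. If $e$ is the head of a used flow, then $v_e=w_e$, as otherwise the coefficient of this flow could be decreased by $\frac1k$. Thus $w_e<0$, and the used flows conform to $w$. Finally, $w-v$ is nonnegative and vanishes wherever $w\le0$, so it is a conformal combination of unit vectors. ∎

In particular, if $w\le0$ on $R$ and $w\ge0$ outside $R$, then a conformal representation of $w$ uses only rows of (Length$_R$).

The *cell* of $w$ is the box $\{w':\lfloor w\rfloor\le w'\le\lceil w\rceil\}$. The next two lemmas are proved in Appendices A and B.

**Lemma 4.** *If $M$ is admissible, then every rational $w\in\mathcal F(M)$ is a convex combination of vectors of its cell that have a $2^{-\rho(M)}$-representation.*

**Lemma 5.** *Let $M$ be a binary matroid and let $\Lambda$ be any group with $\mathbb Z\subseteq\Lambda\subseteq\mathbb Q$. If $\mathcal K(M)$ is $\Lambda$-box-integer, then $2^{-\rho(M)}\in\Lambda$. If moreover $M$ is not admissible, then $\frac16\in\Lambda$.*

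*Proof of Theorem 2.* We first prove $(i)\Rightarrow(v)\Rightarrow(ii)\Rightarrow(vii)\Rightarrow(i)$ and $(i)\Rightarrow(viii)\Rightarrow(vii)$. We then add $(iii)$, $(iv)$ and $(vi)$.

For a system with right-hand side zero, the dual problem with data $c,\ell,u$ amounts to maximizing

$$\varphi(w)=\ell^\top(c-w)^+-u^\top(w-c)^+$$

over the cone generated by the rows. Here $0\cdot\infty=0$, and the box multipliers are $z^1=(c-w)^+$ and $z^2=(w-c)^+$. Since $c$ is integer, $\varphi$ is finite and affine on the cell of $w$ whenever $\varphi(w)$ is finite.

$(i)\Rightarrow(v)$: Let $w$ be a rational maximizer of $\varphi$ for (Length$_R$). Then $w\in\mathcal F(M)$, with $w\le0$ on $R$ and $w\ge0$ outside $R$. These sign conditions hold throughout the cell of $w$. By Lemma 4, the cell contains a vector $w'$ with $\varphi(w')\ge\varphi(w)$ and with a $2^{-\rho(M)}$-representation. By Lemma 3, this representation can be chosen to use only rows of (Length$_R$). Together with $(c-w')^+$ and $(w'-c)^+$, it forms an optimal dual solution with entries in $2^{-\rho(M)}\mathbb Z\subseteq\Lambda$.

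$(v)\Rightarrow(ii)$: Let $w$ be a rational maximizer of $\varphi$ for (Cone), and let $R=\{e:w_e<0\}$. By Lemma 3, $w$ is a nonnegative combination of rows of the subsystem (Length$_R$). The two dual problems therefore have the same value, and every optimal dual solution for (Length$_R$) is one for (Cone).

$(ii)\Rightarrow(vii)$: Let $P$ be a nonempty intersection of $\mathcal K(M)$ with a bounded integer box. By $(ii)$, the minimum over $P$ of every integer objective lies in $\Lambda$. We conclude with the argument of Edmonds and Giles [13]. Given a vertex $x$ of $P$ and $e\in E$, some integer $c$ is such that $x$ minimizes both $c$ and $c+\chi^e$. The difference of the two minima is $x_e$, so $x_e\in\Lambda$.

$(vii)\Rightarrow(i)$: This follows from Lemma 5, and is the only step that uses $\frac16\notin\Lambda$.

$(i)\Rightarrow(viii)$: Let $w$ be a vertex of the intersection of $\mathcal F(M)$ with a bounded integer box. The box contains the cell of $w$, so $w$ is one of the vectors given by Lemma 4.

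$(viii)\Rightarrow(vii)$: Let $P$ be as above, let $c$ be integer, and let $w$ maximize $\varphi$ over $\mathcal F(M)$. On the cell of $w$, the function $\varphi$ is affine with integer coefficients. Its maximum is attained at a vertex of the intersection of $\mathcal F(M)$ with this cell, and so lies in $\Lambda$. The argument of Edmonds and Giles applies again.

For the remaining implications we pass to vertices, as in [10, 24]. The *subsystem at* a feasible point consists of the inequalities that are tight at this point. For $\Lambda=\mathbb Z$, the next claim follows from a theorem of Cook [8]; see [10, Claim 3].

**Claim 6.** *If a system is $\Lambda$-box-TDI, then so is its subsystem at any rational feasible point. Conversely, a system describing a pointed polyhedron is $\Lambda$-box-TDI if its subsystem at each vertex is.*

*Proof.* Let $v$ be a rational feasible point, and let $x^*$ be a rational optimal solution for the subsystem at $v$ with data $c,\ell,u$. Apply the map $x\mapsto v+\varepsilon(x-v)$ to $x^*$ and to the box. This map preserves the subsystem at $v$. For small rational $\varepsilon>0$, the image of $x^*$ satisfies all other inequalities strictly, so it is optimal for the whole system with the new box. Take an optimal dual solution of this problem with entries in $\Lambda$. By complementary slackness, it uses only rows of the subsystem and box constraints that correspond to those tight at $x^*$. It is therefore optimal for the original data.

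Conversely, let $x^*$ be a rational optimal solution for the whole system with data $c,\ell,u$. Let $v$ be a vertex of the smallest face of the polyhedron containing $x^*$. The subsystem at $x^*$ is contained in the subsystem at $v$, so it is $\Lambda$-box-TDI by the first part. The point $x^*$ remains optimal when only this subsystem and the box are kept. An optimal dual solution of that problem, extended by zeros, is optimal for the whole system. ∎

The *reflection on* $J\subseteq E$ replaces $x_e$ by $1-x_e$ for $e\in J$. It maps boxes to boxes and preserves $\Lambda$-box-TDIness. The reflection on $\Sigma$ turns (Parity$_\Sigma$) into (Parity$_\emptyset$), which proves the equivalence within $(iv)$.

Write $J\sim\Sigma$ if $|C\cap J|\equiv|C\cap\Sigma|\pmod2$ for all circuits $C$. For $J\sim\Sigma$, inspection of the tight inequalities gives the following.

- The reflection on $J$ turns the subsystem of (Parity$_\Sigma$) at $\chi^J$ into (Cone).
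- The reflection on $J$ turns the subsystem of (Cover$_\Sigma$) at $\chi^J$ into (Length$_J$).

By Claim 6, taking $J=\Sigma$ gives $(iv)\Rightarrow(ii)$ and $(vi)\Rightarrow(v)$.

$(ii)\Leftrightarrow(iii)$: (Multicut) arises from (Cone) by adding box constraints, and (Cone) is the subsystem of (Multicut) at $\mathbf 0$.

$(i)\Rightarrow(iv)$: By (R3) and reflection, the vertices of (Parity$_\Sigma$) are the vectors $\chi^J$ with $J\sim\Sigma$. Since $(ii)$ holds, Claim 6 applies.

$(i)\Rightarrow(vi)$: Since $(v)$ holds, it suffices by Claim 6 to show that each vertex of (Cover$_\Sigma$) is some $\chi^J$ with $J\sim\Sigma$. Such a vertex is the unique minimizer of some $c\ge\mathbf 0$. Let $\chi^J$ be a vertex of (Parity$_\Sigma$) minimizing $c$, and let $c'$ be obtained from $c$ by changing the signs on $J$. Then $\mathbf 0$ minimizes $c'$ over (Cone), that is, $c'\in\mathcal F(M)$. By Lemma 3, $c'$ is a nonnegative combination of rows of (Length$_J$). Reflecting back, we find that $\chi^J$ minimizes $c$ over (Cover$_\Sigma$). Hence it is the given vertex. ∎

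The proof gives two further facts. First, the argument for $(ii)\Rightarrow(vii)$ applies to any homogeneous description of $\mathcal K(M)$, so no other such description achieves smaller denominators. Second, when $\frac16\in\Lambda$, statement $(i)$ still implies all the others, and each of them still implies $2^{-\rho(M)}\in\Lambda$.

## 3. Trader multiflow vs fractional box-multicut

We now translate Theorem 2 into multiflow terms, and show that the denominator is already needed for maximum multiflows.

### 3.1. The two problems

Let $G=(V,E)$ be a supply graph and $H=(V,R)$ a demand graph. We are given capacities $c\in\mathbb Z_+^E$, demands $d\in\mathbb Z_+^R$, profits $\ell\in\mathbb Z_+^R$ and prices $u\in(\mathbb Z_+\cup\{+\infty\})^E$.

A *fractional trader multiflow* consists of $z^1\in\mathbb R_+^R$, $z^2\in\mathbb R_+^E$, and nonnegative weights on paths of $G$ that route the demands $d+z^1$ within the capacities $c+z^2$. Its value is $\ell^\top z^1-u^\top z^2$. This is the linear relaxation of the problem introduced in [10]. The maximum multiflow problem is the case $d=\mathbf 0$, $\ell=\mathbf 1$, $u=+\infty$.

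A *fractional box-multicut* is a solution $x$ of (Cut cone) for $G+H$ with $x\le u$ on $E$ and $x\ge\ell$ on $R$. Its cost is $\sum_{e\in E}c_ex_e-\sum_{r\in R}d_rx_r$.

### 3.2. Min-max theorem

**Corollary 7.** *Suppose that $G+H$ has no $K_5\setminus e$ and no $K_{3,3}$ minor, and let $\rho=\rho(G+H)$. If the maximum value of a fractional trader multiflow is finite, then it equals the minimum cost of a fractional box-multicut, and both are attained by vectors with entries in $2^{-\rho}\mathbb Z$.*

*Proof.* The dual of the box-multicut problem maximizes $\ell^\top z^1-u^\top z^2$ subject to $z^1,z^2\ge\mathbf 0$ and $(c+z^2,-d-z^1)\in\mathcal F(M(G+H))$. A path $P$ serving $r\in R$ corresponds to the flow $a_{P\cup r,r}$, so every trader multiflow gives a feasible solution of this dual. Conversely, Lemma 3 turns a feasible dual solution into a trader multiflow with the same value and the same denominator. Now apply Theorem 2$(ii)$ and $(vii)$ with $\Lambda=2^{-\rho}\mathbb Z$, the latter with a bounded integer box containing an optimal solution. ∎

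For $\rho=0$ this is the min-max relation of [10]. For $\rho=1$ it gives half-integral optima on both sides, for instance when $G+H$ is a wheel or a prism.

The denominator cannot be lowered for any $\rho=h\ge1$. Take for $G+H$ the chain of $h$ copies of $K_4$ from Appendix B, with the set $R$, the edge $p_0$ and the vectors $\gamma$ and $\bar x$ defined there. This graph has $2h+2$ vertices and depth $h$, and satisfies the hypothesis of Corollary 7. The vector $\gamma$ is positive on $E$ and negative on $R$. Every solution of (Cut cone) with $x\ge1$ on $R$ satisfies

$$\sum_{e\in E}\gamma_ex_e\ \ge\ -\sum_{r\in R}\gamma_rx_r\ \ge\ -\gamma(R),$$

with equality throughout only for $\bar x$. Hence $\bar x$ is also optimal for the capacities $m\gamma|_E+\chi^{p_0}$ when the integer $m$ is large. The maximum multiflow for these capacities has value $-m\gamma(R)+\bar x_{p_0}$, which is an odd multiple of $2^{-h}$.

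We leave open the first case not covered by Theorem 1: for which graphs are the six systems $\frac16\mathbb Z$-box-TDI?

## Appendix A. Proof of Lemma 4

Let $\hat M$ be obtained by gluing the pieces of $M$ by parallel connections instead of 2-sums. Deleting the markers from $\hat M$ gives $M$.

We use the familiar chord identity [3, 4]. If a circuit $C$ equals $(C_1\cup C_2)\setminus p$ for circuits with $C_1\cap C_2=\{p\}$, and if $e\in C_1\setminus p$, then

$$a_{C,e}=a_{C_1,e}+a_{C_2,p}.\tag{A.1}$$

A circuit of a parallel connection either lies in one side or has this form. By induction, **every flow of $\hat M$ is a sum of flows of pieces**. This holds whether or not $M$ is admissible.

For a finite family $S$ of vectors, let $W(S)=\{(y,v):v=\sum_{a\in S}y_aa\}$. A nonzero vector of $W(S)$ is *elementary* if its support is minimal. We say that $S$ has *height at most $h$* if, in every elementary vector, the ratio of any two nonzero entries is $\pm2^j$ for an integer $j$ with $|j|\le h$. This property passes to subfamilies. The link between such ratios and denominators is well known [2, 14, 20].

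The set of all flows need not have small height. We show instead that each vector can be represented using a family of small height, first within one piece.

**Claim 8.** *Let $N$ be a piece of an admissible matroid, and let $q$ be a nonnegative rational combination of flows of $N$. There is a family $S$ of flows of $N$ such that some nonnegative combination of $S$ is at most $q$, and such that $S$ has height $0$ if $N$ is not rigid, and height at most $1$ if $N$ is rigid.*

*Proof.* If $N$ is a circuit, a conformal representation of $q$ uses at most one flow, and a single flow has height 0. If $N$ is a cocircuit, its flows are of the form $\chi^f-\chi^e$. They form a totally unimodular matrix, and so have height 0.

Let $N$ be rigid. By (R1), either $N\cong F_7^*$, or $N=M^*(G)$ for a simple 3-connected graph $G$ with no prism minor.

Both cases use the following *truncation* argument. Scale an elementary vector $(y,v)$ so that some entry of $y$ has absolute value 1. Let $y'$ keep the entries of $y$ of absolute value 1 and be zero elsewhere, and let $(y',v')\in W(S)$. If $v'$ vanishes wherever $v$ does, then $y'=y$ by minimality of the support. Note that if $y_a\pm y_b=0$, then also $y'_a\pm y'_b=0$.

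*Case 1: $N=M^*(G)$.* Let $\delta(U)$ be a bond. Both of its sides induce connected subgraphs. If both contained a circuit, Menger's theorem would give three disjoint paths between these circuits, and hence a prism minor, as in [12]. So we may assume that $U$ induces a tree.

Given $e\in\delta(U)$, root this tree at the end of $e$ in $U$. Let $e_i$ be the edge from the vertex $i\in U$ to its parent, with $e_i=e$ for the root. Each edge of the tree is the head at one of its ends and not at the other, so

$$a_{\delta(U),e}=\sum_{i\in U}a_{\delta(i),e_i}.$$

Thus $q$ is a nonnegative combination of flows on the stars $\delta(i)$, which are bonds of $G$. The sum of two distinct flows on the same star is nonnegative. By cancelling such pairs, we obtain a combination that is at most $q$ and uses at most one flow per star. Let $S$ consist of the flows used.

Each edge lies in two stars, so each entry of $v$ is a signed sum of at most two entries of $y$. By truncation, every elementary vector can be scaled so that $y$ has entries in $\{0,\pm1\}$. Then $v$ has entries in $\{0,\pm1,\pm2\}$, and $S$ has height at most 1.

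*Case 2: $N\cong F_7^*$.* Let $R=\{e:q_e<0\}$, and let $S$ consist of the flows in a conformal representation of $q$. Their circuits meet $R$ exactly in their heads. We may assume that $S$ is nonempty.

The seven circuits of $N$ are the nonzero vectors of its cycle space, which has dimension 3 over $GF(2)$. Exactly four of them, say $C_1,\dots,C_4$, meet $R$ in an odd number of elements. These four span the cycle space and sum to zero. The seven elements of $N$ define distinct nonzero linear forms on this space. Hence $e\mapsto\{i:e\in C_i\}$ is a bijection onto the nonempty even subsets of $\{1,2,3,4\}$.

It suffices to bound the height of the four vectors $\chi^{C_i\setminus R}-\chi^{C_i\cap R}$, since they include $S$. For this family, the entries of $v$ are, up to sign, the six sums $y_i+y_j$ and the sum $\sigma=y_1+y_2+y_3+y_4$. The space has dimension 4, so an elementary vector $(y,v)$ has at least three zero entries.

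If $\sigma\ne0$, truncation applies directly. If $\sigma=0$, two of the other entries vanish, and it follows that some $y_i+y_j$ vanishes. Then $y=(\alpha,-\alpha,\beta,-\beta)$ up to order, and truncation preserves $\sigma=0$. In both cases we may assume that $y\in\{0,\pm1\}^4$.

If $|\sigma|\ge3$, then $\pm y$ is $(1,1,1,0)$ or $(1,1,1,1)$ up to order. Then $(y,v)$ has at most one zero entry, which is impossible. So all entries lie in $\{0,\pm1,\pm2\}$. ∎

**Claim 9.** *For each piece $N$, let $S_N$ be a family of flows of $N$, of height $0$ if $N$ is not rigid and of height at most $1$ otherwise. Then their union $S$, as a family of flows of $\hat M$, has height at most $\rho(M)$.*

*Proof.* Let $(y,v)$ be elementary in $W(S)$. Let $y^N$ be the restriction of $y$ to $S_N$, and let $v^N=\sum_{a\in S_N}y_aa$. We have $v_e=v^N_e$ for each element $e$ of $N$ that is not a marker, and $v_p=v_p^N+v_p^{N'}$ for the marker $p$ of $N$ and $N'$. Say that $p$ *cancels* if $v_p^N=-v_p^{N'}\ne0$.

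Start from a piece with $y^N\neq\mathbf 0$, and let $\mathcal T$ be the subtree reached from it through cancelling markers. Setting $y$ to zero outside $\mathcal T$ creates no new nonzero entry of $v$. By minimality of the support, $y$ already vanishes outside $\mathcal T$. Consequently, every nonzero entry of $(y,v)$ is an entry of some $(y^N,v^N)$ with $N\in\mathcal T$.

Each of these vectors is elementary in $W(S_N)$. Indeed, let $(\tilde y,\tilde v)\in W(S_N)$ be nonzero, with support contained in that of $(y^N,v^N)$. Extend $\tilde y$ to $S$ as follows: on the branch of $\mathcal T$ attached to $N$ at a marker $p$, take $y$ multiplied by $\tilde v_p/v_p^N$, and take zero outside $\mathcal T$. The resulting vector of $W(S)$ has its support in that of $(y,v)$, so it is proportional to $(y,v)$. Hence $\tilde y$ is proportional to $y^N$.

Now take two nonzero entries of $(y,v)$, and the path of $\mathcal T$ between their pieces. Consecutive pieces have opposite nonzero entries at their marker. Up to sign, the ratio of the two entries is therefore a product with one factor for each piece of the path. This factor is 1 for a piece that is not rigid, and belongs to $\{\frac12,1,2\}$ for a rigid piece. ∎

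*Proof of Lemma 4.* Let $\rho=\rho(M)$. Extend $w$ by zeros on the markers, so that $w\in\mathcal F(\hat M)$. Write $w$ as a nonnegative rational combination of unit vectors and flows of pieces, and apply Claim 8 in each piece. By Claim 9, we obtain a family $S$ of height at most $\rho$ such that the polyhedron

$$Q=\Big\{(y,s,w'):\ \sum_{a\in S}y_aa+s-w'=\mathbf 0,\quad y,s\ge\mathbf 0,\quad\lfloor w\rfloor\le w'\le\lceil w\rceil\Big\}$$

contains a point with $w'=w$. This polyhedron is pointed and $w'$ is bounded on it. Hence $w$ is a convex combination of the $w'$-parts of vertices of $Q$.

At a vertex, the nonbasic variables are at their integer bounds. The basic variables are $B^{-1}\beta$, where $\beta$ is integer and $B$ is a nonsingular matrix whose columns are vectors of $S$ or signed unit vectors.

Consider a column $B^{-1}\chi^e$ of $B^{-1}$. If $\pm\chi^e$ is a column of $B$, it is a signed unit vector. Otherwise, it gives the unique linear dependence between $\chi^e$ and the columns of $B$. Up to signs, this dependence is an elementary vector of $W(S)$ with entry 1 at $e$. In both cases $B^{-1}\chi^e$ has its entries in $2^{-\rho}\mathbb Z$, and hence so does every vertex of $Q$.

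The $w'$-part of a vertex thus has a $2^{-\rho}$-representation in $\hat M$. It vanishes on the markers, so a conformal representation, given by Lemma 3, avoids them. This is a representation in $M$. ∎

## Appendix B. Proof of Lemma 5

We show that the hypothesis passes to minors, and then exhibit fractional vertices in suitable minors.

*Minors.* Each circuit of $M/p$ has the form $C\setminus p$ for a circuit $C$ of $M$. Since $M$ is binary, each set $C\setminus p$ is a disjoint union of circuits of $M/p$. It follows that $\mathcal K(M/p)$ is the section of $\mathcal K(M)$ by $x_p=0$.

By Lemma 3, $\mathcal F(M\setminus p)$ is the section of $\mathcal F(M)$ by $w_p=0$. By polarity, $\mathcal K(M\setminus p)$ is the projection of $\mathcal K(M)$ along $x_p$. A vertex of the intersection of $\mathcal K(M\setminus p)$ with a box therefore lifts to a vertex of the intersection of $\mathcal K(M)$ with that box and $0\le x_p\le m$, for a large integer $m$.

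Thus $\mathcal K(N)$ is $\Lambda$-box-integer for every minor $N$ of $M$.

*Powers of two.* Let $h=\rho(M)\ge1$. Take a path of the decomposition with $h$ rigid pieces, including its ends. The 2-sum of its pieces is isomorphic to a minor of $M$. By (R2), reduce each rigid piece to a copy of $M(K_4)$ containing its markers on the path. Reduce each other piece to a two-element circuit on its two markers, which merely identifies them.

We obtain a minor $N$ that is the 2-sum of copies $N_1,\dots,N_h$ of $M(K_4)$, where $N_i$ and $N_{i+1}$ share a marker $p_i$. Choose further elements $p_0$ of $N_1$ and $p_h$ of $N_h$, so that $p_{i-1}\ne p_i$ for all $i$. Let $\hat N$ be the corresponding parallel connection.

View $N_i$ as $K_4$, and choose a vertex incident with $p_{i-1}$ but not with $p_i$. Let $X_i$ be the set of the three edges at this vertex, and let $Y_i$ be the opposite triangle. Then $p_{i-1}\in X_i$ and $p_i\in Y_i$. Let $R$ be the set of elements of $Y_1\cup\dots\cup Y_h$ that are not markers.

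Each edge of $Y_i$ is the head of a flow on the triangle it forms with two edges of $X_i$. These three flows sum to $2\chi^{X_i}-\chi^{Y_i}$. Put

$$\gamma=\sum_{i=1}^h2^{h-i}\,(2\chi^{X_i}-\chi^{Y_i}).$$

This vector vanishes on the markers. Since $\mathcal K(N)$ is the projection of $\mathcal K(\hat N)$, the inequality $\gamma^\top x\ge0$ is valid for $\mathcal K(N)$.

Suppose that $x\in\mathcal K(N)$ satisfies $\gamma^\top x=0$ and $x=1$ on $R$, and lift it to $\mathcal K(\hat N)$. All $3h$ flow inequalities above are then tight. If $x_{p_i}=t$, the values on $Y_i$ are $t,1,1$, which forces the values on $X_i$ to be

$$t/2,\qquad t/2,\qquad 1-t/2.$$

Starting from $x_{p_h}=1$, this determines $x$. By downward induction, $x_{p_i}$ lies in $(0,1]$ and is an odd multiple of $2^{i-h}$.

Conversely, these values restrict on each $N_i$ to the metric of a star with nonnegative edge lengths, which lies in $\mathcal K(N_i)$. Every flow of $\hat N$ is a sum of flows of the $N_i$, so they define a point of $\mathcal K(\hat N)$. Its projection $\bar x$ is thus the only point of $\mathcal K(N)$ with $\gamma^\top x=0$ and $x=1$ on $R$. It is a vertex of the intersection of $\mathcal K(N)$ with the box given by $\mathbf 0\le x\le\mathbf 1$ and $x=1$ on $R$. As $\bar x_{p_0}$ is an odd multiple of $2^{-h}$, we get $2^{-h}\in\Lambda$.

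*Thirds.* For each of the three excluded minors, we fix some coordinates to integers and impose equality in some flow inequalities, so that a unique solution remains. It suffices to check feasibility on the shortest circuits, since in these matroids every other circuit splits into two shorter ones as in (A.1). The solution is then a vertex of the intersection of the cone with an integer box.

For $M(K_5\setminus e)$, let the vertices be $1,2,3,u,v$, with $uv$ missing. Fix $x_{u2}=x_{u3}=x_{v1}=x_{v3}=1$, and impose

$$x_{23}=x_{12}+x_{13}=x_{v2}+x_{v3},\qquad x_{u1}=x_{u2}+x_{12}=x_{u3}+x_{13},\qquad x_{v1}=x_{v2}+x_{12}.$$

The unique solution has $x_{12}=x_{13}=\frac23$, $x_{23}=\frac43$, $x_{u1}=\frac53$ and $x_{v2}=\frac13$. The values of $3x$ on the seven triangles are $(2,2,4)$, $(5,3,2)$, $(5,3,2)$, $(3,3,4)$, $(3,1,2)$, $(3,3,2)$ and $(1,3,4)$, so it is feasible.

For $F_7$, we name each coordinate by its element. Let the lines be $r_1r_2r_3$, $r_1s_1s_2$, $r_1s_3s_4$, $r_2s_1s_3$, $r_2s_2s_4$, $r_3s_1s_4$ and $r_3s_2s_3$. Fix $r_2=r_3=s_2=1$, and impose

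$$r_1=s_1+s_2=s_3+s_4,\qquad r_2=s_1+s_3,\qquad r_3=s_1+s_4.$$

The unique solution has $s_1=\frac13$, $s_3=s_4=\frac23$ and $r_1=\frac43$. The values of $3x$ on the lines are $(4,3,3)$, $(4,1,3)$, $(4,2,2)$, $(3,1,2)$, $(3,3,2)$, $(3,1,2)$ and $(3,3,2)$, so it is feasible.

For $M(K_{3,3})$, take a hexagon with edges $s_1,\dots,s_6$ in cyclic order, and diagonals $r_1,r_2,r_3$, where $r_i$ closes the path $s_is_{i+1}s_{i+2}$. Fix $s_2=s_4=s_6=1$ and $r_2=r_3=2$, and impose

$$r_1=s_1+s_2+s_3=s_4+s_5+s_6,\qquad r_2=s_5+s_6+s_1,\qquad r_3=s_3+s_4+s_5.$$

The unique solution has $s_5=\frac13$, $s_1=s_3=\frac23$ and $r_1=\frac73$. Four of the nine 4-circuits appear in these equations. On the other five, the values of $3x$ are $(6,3,2,3)$, $(6,3,2,3)$, $(7,6,2,3)$, $(6,6,3,1)$ and $(6,7,2,3)$, so it is feasible.

If $M$ is not admissible, one of these vertices gives $\frac13\in\Lambda$. Each of the three matroids has an $M(K_4)$ minor, so the construction with $h=1$ gives $\frac12\in\Lambda$. Hence $\frac16=\frac12-\frac13\in\Lambda$. ∎
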